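# Short proofs of the conic representations of ambiguous risk constraints with moment and unimodality information

Claude

*Autonomous unpublished manuscript*

**Abstract** Li, Jiang and Mathieu considered a linear inequality whose random coefficients have known first two moments and are α-unimodal about a known mode. They represented the resulting ambiguous chance constraint by second-order cone (SOC) constraints, provided that the inequality holds at the mode. They also represented the ambiguous conditional Value-at-Risk constraint, without that proviso. We give short proofs of both theorems, for every α > 0, every confidence level in (0, 1) and every nonempty ambiguity set of this kind. In each proof, Jensen's inequality selects one SOC constraint and the Cauchy–Schwarz inequality does the rest. No moment duality is used. The only result imported beyond elementary facts is the classical product representation of α-unimodal vectors.

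**Keywords** Ambiguity · Chance constraints · Conditional Value-at-Risk · Unimodality · Second-order cone representation

**Mathematics Subject Classification** 90C15 · 90C34 · 60E15

## 1 Introduction

A decision $x$ often has to satisfy an inequality $a(x)^\top\xi\le b(x)$, with $a$ and $b$ affine, before the random vector $\xi\in\mathbb R^T$ is observed. Given $\epsilon\in(0,1)$, a chance constraint limits the probability of a violation to $\epsilon$. To control the size of a violation as well, one bounds the conditional Value-at-Risk (CVaR) [12],

$$
\mathrm{CVaR}^\epsilon(\chi)=\inf_{\beta\in\mathbb R}\Big\{\beta+\frac1\epsilon\,\mathbb E[\chi-\beta]_+\Big\},\qquad [y]_+=\max\{y,0\}.
$$

If the distribution of $\xi$ is only partly known, either requirement can be imposed on every distribution consistent with the available information.

### 1.1 Ambiguity set with moments and unimodality

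Let $\alpha>0$. A distribution $\mathbb P$ on $\mathbb R^T$ is *α-unimodal about* $0$ if $t^\alpha\mathbb P(S/t)$ is nondecreasing in $t>0$ for each Borel set $S$. Throughout, $V$ is a random variable in $(0,1)$ with $\mathbb P\{V\le v\}=v^\alpha$. We use the following equivalent form of the definition, due to Khinchine for $T=\alpha=1$ and to Olshen and Savage [10] in general.

**Product representation** ([4, Theorem 3.5]) *A distribution on $\mathbb R^T$ is α-unimodal about $0$ if and only if it is the law of $VY$ for a random vector $Y$ independent of $V$.*

Li, Jiang and Mathieu [8] study the ambiguity set

$$
\mathcal D=\big\{\mathbb P:\ \mathbb E_{\mathbb P}[\xi]=\mu,\ \ \mathbb E_{\mathbb P}[\xi\xi^\top]=\Sigma,\ \ \mathbb P\text{ is α-unimodal about }0\big\},
$$

the ambiguous chance constraint (ACC)

$$
\inf_{\mathbb P\in\mathcal D}\mathbb P\{a(x)^\top\xi\le b(x)\}\ge1-\epsilon,\tag{1}
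$$

and the ambiguous CVaR constraint (AVC)

$$
\sup_{\mathbb P\in\mathcal D}\mathrm{CVaR}^\epsilon_{\mathbb P}\big(a(x)^\top\xi\big)\le b(x).\tag{2}
$$

### 1.2 Relations to earlier work

The two main results of [8] are SOC representations of (1) when $b(x)\ge0$ (Theorem 1) and of (2) (Theorem 3). The second rests on a formula for a worst-case expectation (Theorem 2). We prove all three and keep their numbers.

The proof of Theorem 1 in [8] invokes strong duality for a moment problem, attainment of the dual optimum, and the existence of a finitely supported primal optimum. It then counts contact points, arrives at a nonconvex program in four variables, and analyzes that program by cases. The proof of Theorem 2 uses the same machinery, together with two lemmas and three observations. We know of no other proof of these theorems in full generality. The later paper [9] relies on [8].

Semidefinite formulations of related problems appear in [6, 16, 17], and [15] gives an SOC form of (1) when the mean equals the mode. For ordinary unimodality and a known range, sharp stop-loss bounds go back to [3]. Bedin [1] recently gave a direct proof of a Gauss inequality for star-unimodal vectors, which concerns balls and not half-spaces.

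The work closest in method is that of Ion, Klaassen and van den Heuvel [7]. For $T=\alpha=1$, they obtain sharp tail bounds by applying Jensen's inequality to the factor $Y$ in the product representation (see their Theorems 4.1 and 6.1). The Jensen step in our proof of Theorem 1 is the same as theirs. We combine it with the covariance estimate that underlies Cantelli's inequality (compare [2]). Proposition 1 is the projection property of Popescu [11], in the form used in [8] and with the explicit construction of Yu et al. [18]. Proposition 2 is a special case of the minimax theorem [14], proved by a standard level-set argument. In Theorem 2, the two-point law is Scarf's [13], and the use of absolute values and the Cauchy–Schwarz inequality follows Gallego and Moon [5].

This paper contributes two simplifications.

1. For the ACC, we index the SOC constraints by a probability. Each violating distribution then names a violated constraint, and each violated constraint names a violating distribution. No worst case has to be found, and no case distinction arises.
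2. For the AVC, we choose the index by a size-biased mean. This single choice serves both Jensen's inequality and the Cauchy–Schwarz inequality. It replaces the duality argument of [8], including the count of contact points that is stated there without proof.

Sections 2 and 3 treat the ACC and the AVC, respectively. Section 4 covers linear unimodality.

## 2 Representation of the ambiguous chance constraint

The following assumption is in force for the rest of the paper.

**Assumption 1** The matrix $\frac{\alpha+2}{\alpha}\Sigma-\big(\frac{\alpha+1}{\alpha}\big)^2\mu\mu^\top$ is positive semidefinite. We denote its symmetric square root by $\Lambda$.

In [8] this matrix is assumed positive definite. The next proof shows that Assumption 1 says exactly that $\mathcal D\ne\emptyset$.

Fix $x$, write $a=a(x)$ and $b=b(x)$, and put

$$
\gamma=\frac{\alpha}{\alpha+1},\qquad m=\frac{\mu^\top a}{\gamma},\qquad \sigma=\|\Lambda a\|.
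$$

Call a real random variable $Z$ *admissible* if it is independent of $V$ and has mean $m$ and variance $\sigma^2$. We first reduce the problem to one dimension.

**Proposition 1** *The laws of $a^\top\xi$ under $\mathbb P\in\mathcal D$ are exactly the laws of $VZ$ with $Z$ admissible.*

*Proof* We have $\mathbb EV=\gamma$ and $\mathbb EV^2=\alpha/(\alpha+2)$. By the product representation, $\mathcal D$ therefore consists of the laws of $VY$, where $Y$ is independent of $V$ and has mean $\mu/\gamma$ and covariance $\Lambda^2$. For any such $Y$, the variable $a^\top Y$ is admissible.

Conversely, write an admissible $Z$ as $m+\sigma X$, where $X$ is independent of $V$ with mean $0$ and variance $1$. Take a unit vector $e$ with $\Lambda a=\sigma e$ and a standard normal vector $G$ independent of $(V,X)$. Then

$$
Y=\mu/\gamma+\Lambda\big(Xe+(I-ee^\top)G\big)
$$

has mean $\mu/\gamma$ and covariance $\Lambda^2$, and $a^\top Y=Z$. □

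As in [8], the chance constraint requires one more assumption.

**Assumption 2** $b(x)\ge0$.

**Theorem 1** *Under Assumptions 1 and 2, ACC (1) holds if and only if*

$$
\sqrt{\frac{1-\epsilon-\tau^{-\alpha}}{\epsilon}}\;\|\Lambda a(x)\|\le\tau b(x)-\frac{\alpha+1}{\alpha}\,\mu^\top a(x)\qquad\text{for all }\tau\ge(1-\epsilon)^{-1/\alpha}.\tag{3}
$$

*Proof* The equation $q(1-\tau^{-\alpha})=\epsilon$ pairs the numbers $\tau\ge(1-\epsilon)^{-1/\alpha}$ bijectively with the numbers $q\in(\epsilon,1]$. For such a pair, the inequality in (3) reads

$$
z_q:=m+\sigma\sqrt{(1-q)/q}\ \le\ \tau b.
$$

Let $g(z)=\mathbb P\{Vz>b\}$. Since $b\ge0$, this function vanishes for $z\le b$ and equals the concave function $1-(b/z)^\alpha$ for $z>b$. Hence, for each pair $(\tau,q)$,

$$
q\,g(z)>\epsilon\iff z>\tau b.\tag{4}
$$

By Proposition 1, (1) fails if and only if $\mathbb E\,g(Z)>\epsilon$ for some admissible $Z$.

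First, suppose that $Z$ is such a variable. Put $q=\mathbb P\{Z>b\}\ge\mathbb E\,g(Z)>\epsilon$ and $z=\mathbb E[Z\mid Z>b]$. The inequalities of Jensen and Cauchy–Schwarz give

$$
\epsilon<\mathbb E\,g(Z)\le q\,g(z),\qquad q(z-m)=\operatorname{Cov}\big(Z,\mathbf 1_{\{Z>b\}}\big)\le\sigma\sqrt{q(1-q)}.
$$

With (4), these say that $\tau b<z\le z_q$ for the $\tau$ paired with $q$. So (3) fails.

Second, suppose that (3) fails, so that $z_q>\tau b$ for some pair. By continuity we may take $q<1$. Let $B$ be a Bernoulli variable with mean $q$, independent of $V$. Then $Z=m+\sigma(B-q)/\sqrt{q(1-q)}$ is admissible and equals $z_q$ when $B=1$. By (4), $\mathbb E\,g(Z)\ge q\,g(z_q)>\epsilon$. So (1) fails. □

## 3 Representation of the ambiguous CVaR constraint

Assumption 2 is not needed in this section. We first show that one value of $\beta$ serves all distributions.

**Proposition 2** *AVC (2) holds if and only if there is a $\beta\in\mathbb R$ such that*

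$$
F_Z(\beta):=\beta+\frac1\epsilon\,\mathbb E[VZ-\beta]_+\le b\qquad\text{for every admissible }Z.
$$

*Proof* By Proposition 1, (2) says that $\inf F_Z\le b$ for every admissible $Z$. So the condition is sufficient.

Now assume (2). Each $F_Z$ is finite and convex, and $F_Z(\beta)\ge\beta+[\gamma m-\beta]_+/\epsilon\to\infty$ as $|\beta|\to\infty$. Thus the sets $\{F_Z\le b\}$ are nonempty compact intervals. It suffices to show that any two meet, since the supremum of their left endpoints then lies in all of them.

Suppose that $\beta_0$ lies strictly between the intervals of $Z_1$ and $Z_2$. At $\beta_0$, both $F_{Z_1}$ and $F_{Z_2}$ exceed $b$, and they have subgradients of opposite signs. Some convex combination of the two functions therefore has subgradient $0$ at $\beta_0$, so its minimum exceeds $b$. This combination is $F_Z$ for the corresponding mixture $Z$ of $Z_1$ and $Z_2$. As $Z$ is admissible, this contradicts (2). □

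Since $2[y]_+=y+|y|$, it remains to maximize $\mathbb E|VZ-\beta|$. Fix $\beta$. For $k\ge1$, we split the range of $V$ at $1/k$ and define

$$
\begin{aligned}
\ell_k(z)&=\mathbb E\big[(Vz-\beta)\mathbf 1_{\{V>1/k\}}\big]=\gamma(1-k^{-\alpha-1})z-(1-k^{-\alpha})\beta,\\
r_k&=\mathbb E\big[(VZ-\beta)\mathbf 1_{\{V\le1/k\}}\big]=\gamma k^{-\alpha-1}m-k^{-\alpha}\beta,\\
S_k&=\sqrt{\mathbb E[\ell_k(Z)^2]}=\sqrt{\ell_k(m)^2+\gamma^2(1-k^{-\alpha-1})^2\sigma^2}.
\end{aligned}
$$

The numbers $r_k$ and $S_k$ are the same for all admissible $Z$, and $\mathbb E[VZ-\beta]=\mathbb E\,\ell_k(Z)+r_k$.

**Theorem 2** *Under Assumption 1, for every $\beta\in\mathbb R$,*

$$
\sup_{Z\text{ admissible}}\mathbb E|VZ-\beta|=\sup_{k\ge1}\big(S_k+|r_k|\big).\tag{5}
$$

*Proof* Both sides are 1-Lipschitz in $\beta$, and both are unchanged when $(Z,m,\beta)$ is replaced by $(-Z,-m,-\beta)$. So we may assume $\beta>0$.

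Pair $k\ge1$ with $s=1-k^{-\alpha-1}\in[0,1)$. Then $1-k^{-\alpha}=1-(1-s)^\gamma$, and hence

$$
\ell_k(z)=\gamma s\big(z-\beta\varphi(s)\big),\qquad\text{where }\ \varphi(s)=\int_0^1(1-st)^{\gamma-1}\,dt.\tag{6}
$$

Because $\gamma<1$, the integrand is convex in $s$. So $\varphi$ is convex.

First, we prove "≤". Let $Z$ be admissible, and put $K=\max\{Z/\beta,1\}$ and $W=1-K^{-\alpha-1}$. If $W=0$ almost surely, then $VZ\le\beta$ and $\mathbb E|VZ-\beta|=|r_1|$, as required. Otherwise, take the $k$ paired with

$$
s=\mathbb E[W^2]/\mathbb E[W]\in(0,1).
$$

This choice gives

$$
\mathbb E[W\varphi(W)]\ge\mathbb E[W]\,\varphi(s)\qquad\text{and}\qquad\mathbb E\big[(2W/s-1)^2\big]=1.\tag{7}
$$

The first relation is Jensen's inequality for the probability measure with density $W/\mathbb E[W]$. The second follows by expanding the square.

Now $VZ>\beta$ exactly when $V>1/K$. Conditioning on $Z$, and using (6) and the first relation in (7), we get

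$$
\mathbb E[VZ-\beta]_+=\mathbb E\,\ell_K(Z)=\gamma\,\mathbb E\big[W(Z-\beta\varphi(W))\big]\le\mathbb E\big[(W/s)\,\ell_k(Z)\big].
$$

Double this and subtract $\mathbb E[VZ-\beta]=\mathbb E\,\ell_k(Z)+r_k$. By the Cauchy–Schwarz inequality and the second relation in (7),

$$
\mathbb E|VZ-\beta|\le\mathbb E\big[(2W/s-1)\,\ell_k(Z)\big]-r_k\le S_k+|r_k|.
$$

Second, we prove "≥". Given any pair $(k,s)$, put $c=\beta\varphi(s)$ and $\Delta=\sqrt{(m-c)^2+\sigma^2}$. As $|m-c|\le\Delta$, there is a variable $Z$ with values $c\pm\Delta$ and mean $m$, independent of $V$. Its variance is $\Delta^2-(m-c)^2=\sigma^2$, so it is admissible. By (6), $|\ell_k(Z)|$ is constant, and so it equals $S_k$. The triangle inequality on $\{V>1/k\}$ and on its complement gives

$$
\mathbb E|VZ-\beta|\ge\mathbb E|\ell_k(Z)|+|r_k|=S_k+|r_k|.\qquad\square
$$

*Remark 1* The quantities $E_\pm$ in [8, Theorem 2] equal $\gamma m-\beta+\sup_{k\ge1}(S_k\mp r_k)$. Thus (5) is equivalent to the formula $\sup_Z\mathbb E[VZ-\beta]_+=\frac12\max\{E_+,E_-\}$ of that theorem.

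**Theorem 3** *Under Assumption 1, AVC (2) holds if and only if there is a $\beta\in\mathbb R$ such that*

$$
\left\|\begin{bmatrix}(1-k^{-\alpha})\beta-(1-k^{-\alpha-1})\,\mu^\top a(x)\\[2pt] \frac{\alpha}{\alpha+1}(1-k^{-\alpha-1})\,\Lambda a(x)\end{bmatrix}\right\|
\le2\epsilon b(x)-(1\pm k^{-\alpha-1})\,\mu^\top a(x)+(1\pm k^{-\alpha}-2\epsilon)\beta\tag{8}
$$

*for all $k\ge1$, both with the upper signs and with the lower signs.*

*Proof* We have $2\epsilon F_Z(\beta)=2\epsilon\beta+\gamma m-\beta+\mathbb E|VZ-\beta|$. By Proposition 2 and Theorem 2, (2) therefore holds if and only if some $\beta$ satisfies

$$
S_k\pm r_k\le2\epsilon b-\gamma m+(1-2\epsilon)\beta\qquad\text{for all }k\ge1\text{ and both signs.}
$$

Since $\gamma m=\mu^\top a$, the norm in (8) is $S_k$. Moving $\pm r_k$ to the right-hand side gives (8). □

## 4 Extension to linear unimodality

A random vector $\xi$ is *linear unimodal about* $0$ if $c^\top\xi$ is 1-unimodal about $0$ for every $c\in\mathbb R^T$. The proofs above use $\mathcal D$ only through Proposition 1, so the extension in [8, Sect. 4] carries over by the argument given there.

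**Proposition 3** *Let $\alpha=1$. Theorems 1 and 3 remain true, under their respective assumptions, when linear unimodality replaces 1-unimodality in the definition of $\mathcal D$.*

*Proof* We check that Proposition 1 still holds. The new set contains $\mathcal D$, because $c^\top(VY)=V(c^\top Y)$. Conversely, if the law of $\xi$ lies in the new set, then the product representation shows that $a^\top\xi$ has the law of $VZ$ for some $Z$ independent of $V$. Here $\mathbb EZ=2\mu^\top a=m$ and $\mathbb EZ^2=3a^\top\Sigma a=m^2+\sigma^2$, so $Z$ is admissible. □
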